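# Bootstrap Maximum Mean Discrepancy Ambiguity Sets Certify Chance Constraints up to O(1/N) for Every Kernel and Every Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Nemmour, Kremer, Schölkopf and Zhu proposed to choose the radius of a distributionally robust chance-constrained program (DRCCP) by bootstrapping the maximum mean discrepancy (MMD). For any sample size $N$, the resulting ambiguity set can miss the true distribution with probability arbitrarily close to one. We ask whether the chance constraint holds anyway, and show that it does up to $O(1/N)$. At any bootstrap level $\beta\ge 2/3$ and for any $L\ge1$, with probability at least $\beta-CL^{-1/40}$, the set contains a distribution within total variation distance $L/N$ of the truth. Every decision feasible at risk level $\alpha$ then has true risk at most $\alpha+L/N$. The constant $C$ is universal. No boundedness, moment, spectral or dimension condition is needed, so the result also applies where the bootstrap is inconsistent. The order $1/N$ and the confidence $\beta$ are optimal. The guarantee fails for $\beta<1/2$, and it fails at every level if the Wasserstein distance replaces the MMD.

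## 1 Introduction

A chance-constrained program asks that a constraint be violated with probability at most $\alpha$. When the distribution $P_0$ is known only through $N$ samples, one can impose this requirement on all distributions in a ball around the empirical distribution. Nemmour et al. [1] use an MMD ball and give two rules for its radius. The first is a concentration bound, which needs a bounded kernel and ignores the data. The second is a quantile of Efron's bootstrap. It gives better decisions in their experiments, but its justification is asymptotic.

The usual way to justify a radius is to show that the ball contains $P_0$. For the bootstrap, this cannot be done uniformly in $P_0$. An event of probability $1/(100N)$ is usually absent from the sample, and resampling cannot detect it. Already for the linear kernel, no finite data-driven radius has uniform coverage [8]. The bootstrap is also inconsistent under heavy tails [9] and in high dimension (Section 4).

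A chance constraint needs less than coverage, because overlooking an event of probability $1/N$ costs only $1/N$ in risk. This suggests our question: *by how much can a decision certified by the bootstrap ball violate the true chance constraint?* Accuracy of the radius does not answer it, since distributions close in MMD can be far apart in total variation.

| Work | Radius | Requirements | Conclusion |
|---|---|---|---|
| [1, 3, 4] | Concentration | Bounded kernel | Ball covers $P_0$ |
| [5], as used in [1] | Bootstrap | Fixed kernel and $P_0$, moments | Coverage tends to $\beta$ |
| [6, 7] | Bootstrap | Fourth moments, spectral conditions | Coverage error depends on moments and spectrum |
| **This work** | Bootstrap | $\beta\ge2/3$ | Risk at most $\alpha+L/N$ with confidence $\beta-CL^{-1/40}$ |

*Table 1: Guarantees available for MMD ambiguity sets.*

**Contributions and results overview:**

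1. We prove a finite-sample guarantee for the bootstrap radius that is uniform over kernels, distributions and constraint functions (Theorem 3.5 and Corollary 3.6). The radius is not inflated and the data are not trimmed.
2. We show that extreme observations enlarge the bootstrap ball when a Gaussian approximation is unavailable (Lemmas 3.1 and 3.2). When it is available, the error of the bootstrap is conservative at upper quantiles (Lemma 3.4).
3. In Section 4 we show that the order $1/N$ and the confidence $\beta$ cannot be improved, that some lower bound on $\beta$ is necessary, and that the Wasserstein analogue is false.

## 2 Bootstrap MMD-DRCCP

### 2.1 Reproducing kernel Hilbert spaces

Let $k$ be a measurable positive definite kernel on a Borel set $\Xi\subseteq\mathbb R^m$, with separable reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(\xi)=k(\xi,\cdot)$. Every continuous kernel qualifies. The kernel may depend on $N$ or on independent pilot data, but not on the sample itself.

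If $\int\|\phi\|\,dP<\infty$, then $P$ has the embedding $\mu_P=\int\phi\,dP$, and $\operatorname{MMD}(P,Q)=\|\mu_P-\mu_Q\|$. We do not assume that $P_0$ has an embedding.

We write $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_2$. The variables $Z_j,Z',Z''$ are independent standard normals with distribution function $\Phi$. The letter $C$ denotes universal constants that may change between occurrences.

### 2.2 Chance-constrained programs with MMD ambiguity sets

Let $\xi_1,\dots,\xi_N$ be i.i.d. from $P_0$, with empirical distribution $\hat P_N$, and let $\mathcal P_\varepsilon=\{P:\operatorname{MMD}(P,\hat P_N)\le\varepsilon\}$. For $f(x,\xi)$ measurable in $\xi$ and $\alpha\in(0,1)$, the feasible set of the DRCCP is
$$\mathcal Z=\Big\{x:\sup_{P\in\mathcal P_\varepsilon}P[f(x,\xi)>0]\le\alpha\Big\}.$$
The conditional value-at-risk is $\operatorname{CVaR}^P_{1-\alpha}[f]=\inf_t\{\alpha^{-1}\mathbb E_P[f+t]_+-t\}$. Using the duality of [2], the paper [1] derives the inner approximation $\mathcal Z_{\rm CVaR}\subseteq\mathcal Z$. It consists of those $x$ for which some $g\in\mathcal H$ and $g_0,t\in\mathbb R$ satisfy
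$$g_0+\frac1N\sum_{i=1}^Ng(\xi_i)+\varepsilon\|g\|\le t\alpha,\qquad [f(x,\xi)+t]_+\le g_0+g(\xi)\quad\forall\xi\in\Xi.\tag{1}$$

### 2.3 Bootstrap construction of the radius

Draw $N$ indices uniformly with replacement, and let $W_i$ count the draws of index $i$. The MMD between the resample and $\hat P_N$ is $\|T\|/N$, where
$$T=\sum_{i=1}^N(W_i-1)\phi(\xi_i).$$
With $\mathbb P^*$ denoting probability given the sample, the bootstrap radius is
$$\varepsilon_\beta=\inf\{\varepsilon:\mathbb P^*(\|T\|\le N\varepsilon)\ge\beta\}.$$
Algorithm 1 of [1] estimates it by the $\lceil B\beta\rceil$-th smallest of $B$ resampled values. As printed, that algorithm returns a squared MMD, and we take its square root.

## 3 Finite-sample guarantee for constraint satisfaction

We construct a distribution that agrees with $\hat P_N$ on a few extreme observations and with a trimmed version of $P_0$ elsewhere. The extreme observations then contribute nothing to its distance from $\hat P_N$, but they still contribute to the bootstrap radius. This construction is used only in the proof.

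### 3.1 Extreme observations

**Lemma 3.1.** *Let $0<p\le1/9$. There are $R\ge0$ and a decomposition $P_0=(1-q)P_{\rm in}+qP_{\rm out}$ with $p\le q\le2p$ such that, for $\mu=\mu_{P_{\rm in}}$,*
$$P_{\rm in}(\|\phi-\mu\|\le R)=1,\qquad qP_{\rm out}(\|\phi-\mu\|\ge R/8)\ge p.$$

*Proof.* Let $r$ be the infimum of the radii of closed balls that contain $\phi(\xi)$ with probability at least $1-p$. Some such ball has radius $2r$. This is clear if $r>0$. If $r=0$, such balls with radii tending to zero intersect pairwise, so their centers converge to an atom of mass at least $1-p$.

Let $I\subseteq\Xi$ be the preimage of this ball, and let $\mu'$ be the embedding of $P_0(\cdot\mid I)$. By the definition of $r$, the set $E=\{\|\phi-\mu'\|\ge r\}$ has $P_0(E)\ge p$. Define
$$\nu=P_0|_{I^c}+\frac p{P_0(E)}P_0|_{E\cap I}.$$
Then $\nu\le P_0$, $\nu(E)\ge p$ and $q:=\nu(\Xi)\le2p$. Put $P_{\rm out}=\nu/q$, $P_{\rm in}=(P_0-\nu)/(1-q)$ and $R=4r$.

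The first claim holds because $P_{\rm in}(I)=1$. Next, $P_0(\cdot\mid I)$ is a mixture of $P_{\rm in}$ and another distribution on $I$, with weight at most $p/(1-p)\le1/8$ on the latter. Hence $\|\mu-\mu'\|\le r/2$, and $\|\phi-\mu\|\ge r/2=R/8$ on $E$. ∎

The next lemma adapts Esseen's Fourier argument for concentration functions [10].

**Lemma 3.2.** *Let $O\subseteq\{1,\dots,N\}$ with $|O|\le N/2$. Let $x_i\in\mathcal H$, $i\in O$, be fixed vectors, at least $h\ge1$ of which have norm at least $1/16$. Then $a=\sum_{i\in O}(W_i-1)x_i$ satisfies $\mathbb P(\|a\|\le t)\le Ct/\sqrt h$ for all $t\ge1$.*

*Proof.* We may take $h$ to be an integer. Let $G$ be a standard Gaussian vector in the span of the $x_i$. Put $u_i=\langle G,x_i\rangle/t$ for $i\in O$ and $u_i=0$ otherwise, and let $\chi=N^{-1}\sum_{i\le N}e^{\mathrm iu_i}$. The $N$ draws are independent, so
$$e^{-1/2}\,\mathbb P(\|a\|\le t)\le\mathbb Ee^{-\|a\|^2/(2t^2)}=\mathbb Ee^{\mathrm i\langle G,a\rangle/t}\le\mathbb E|\chi|^N.$$
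Considering the pairs with exactly one index in $O$ gives
$$|\chi|^2=N^{-2}\sum_{i,j}\cos(u_i-u_j)\le1-N^{-1}\sum_{i\in O}(1-\cos u_i).$$
Thus $|\chi|^N\le\exp(-\frac12\sum_{i\in O}(1-\cos u_i))$. Keep only $h$ long vectors in this sum. By convexity, the result is at most the average of $\exp(-\frac h2(1-\cos u_i))$ over these vectors.

Each such $u_i$ is normal with standard deviation at least $1/(16t)$, so its density modulo $2\pi$ is at most $Ct$. The claim follows from $\int_{-\pi}^\pi e^{-h(1-\cos u)/2}du\le C/\sqrt h$. ∎

### 3.2 Gaussian approximation and comparison

For real random variables, write $F\approx_\eta\Psi$ if
$$|\mathbb Ee^{\mathrm iuF}-\mathbb Ee^{\mathrm iu\Psi}|\le\eta(|u|+|u|^3)\quad\text{for all }u\in\mathbb R.$$
Errors add along a chain of such relations, and $\mathbb E|F-\Psi|\le\eta$ implies $F\approx_\eta\Psi$. The following is a version of the standard invariance argument for quadratic forms [13, 14].

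**Lemma 3.3.** *(a) Let $\Psi$ be an $L^2$ limit of polynomials of degree at most two in independent normals, with $\operatorname{Var}\Psi\ge1$. If $F\approx_\eta\Psi$, then $\sup_x|\mathbb P(F\le x)-\mathbb P(\Psi\le x)|\le C\eta^{1/7}$.*

*(b) Let $(Y_j,y_j)$, $j\le n$, be i.i.d. and centered in $\mathcal H\times\mathbb R$, with $\|Y_j\|\le2$ and $|y_j|\le4$. Let $(G,\zeta)$ be centered Gaussian with the covariance of their sum, and let $\Lambda$ be the covariance operator of $G$. For $a\in\mathcal H$ put*
$$F=\sum_{i\ne j}\langle Y_i,Y_j\rangle+\sum_j\big(2\langle a,Y_j\rangle+y_j\big),\qquad\Psi_0=\|G\|^2-\operatorname{tr}\Lambda+2\langle a,G\rangle+\zeta.\tag{2}$$
*Suppose $\|\Lambda\|_2\le\omega$, $\operatorname{Var}\zeta\le\omega^2$ and $\|a\|^2\le\kappa^2\omega$, where $\omega,\kappa\ge1$. Then $F/\omega\approx_\eta\Psi_0/\omega$ with $\eta=C\kappa^3\omega^{-1/2}$.*

*Proof.* (a) The Carbery–Wright inequality [11] states that a Gaussian polynomial $p$ of degree at most two with $\mathbb Ep^2\ge1$ satisfies $\mathbb P(|p|\le h)\le C\sqrt h$. Passing to the limit gives $\sup_x\mathbb P(|\Psi-x|\le h)\le C\sqrt h$. For $\tau\ge1$, the smoothing inequality [12, Chapter V] bounds the Kolmogorov distance by
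$$C\int_{-\tau}^\tau\frac{|\mathbb Ee^{\mathrm iuF}-\mathbb Ee^{\mathrm iu\Psi}|}{|u|}\,du+C\sup_x\mathbb P(|\Psi-x|\le C/\tau)\le C(\eta\tau^3+\tau^{-1/2}).$$
We may assume $\eta\le1$ and take $\tau=\eta^{-2/7}$.

(b) Replace the pairs, one at a time, by independent centered Gaussian pairs $(G_j,\zeta_j)$ of the same covariance. At step $j$, the statistic depends on $(Y_j,y_j)$ only through the summand
$$\delta_j=2\langle Y_j,a+S_j\rangle+y_j,$$
where $S_j$ is the sum of the other current vectors. Given the other pairs, $\delta_j$ and its replacement have equal means and variances. The third absolute moment of the Gaussian replacement is therefore at most twice that of $\delta_j$. By Taylor's formula, the step changes the characteristic function at $u/\omega$ by at most $C|u|^3\omega^{-3}\mathbb E|\delta_j|^3$.

Given $Y_j$, the variable $\langle Y_j,S_j\rangle$ is a sum of independent centered terms, each Gaussian or bounded by $4$. Its variance is at most $w=\langle Y_j,\Lambda Y_j\rangle\le4\omega$, and its fourth moment is at most $3w^2+16w$. By Cauchy–Schwarz, its third absolute moment is at most $Cw\sqrt\omega$. Moreover,
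$$n\mathbb Ew=\|\Lambda\|_2^2\le\omega^2,\qquad n\mathbb E|\langle a,Y_j\rangle|^3\le2\|a\|\langle a,\Lambda a\rangle\le2\kappa^3\omega^{5/2},\qquad n\mathbb E|y_j|^3\le4\omega^2.$$
Hence $\sum_j\mathbb E|\delta_j|^3\le C\kappa^3\omega^{5/2}$.

After all replacements, the statistic differs from $\Psi_0$ by $\sum_j(\|G_j\|^2-\mathbb E\|G_j\|^2)$. This has variance $2\|\Lambda\|_2^2/n\le8\omega$, because $\|\Lambda\|_2\le\operatorname{tr}\Lambda\le4n$. It adds at most $\sqrt{8/\omega}$ to $\eta$. ∎

The Gaussian approximations of the true and the bootstrap statistic will differ by a shift, a correlated linear term and independent noise. These terms need not be small. The next lemma shows that together they can only raise the upper quantiles.

**Lemma 3.4.** *Let $\lambda_j\ge0$ be summable, and let $H$ be the distribution function of $\Gamma=\sum_j\lambda_j(Z_j^2-1)$. Let $(a_j)$ and $(b_j)$ be square summable, let $c_j=2a_j\sqrt{\lambda_j}+b_j$, and let $\sigma^2\ge2\sum_jb_j^2$. Then for every $x$,*
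$$\mathbb P\Big(\Gamma+\sum_jc_jZ_j+\sigma Z'+\sum_ja_j^2\le x\Big)\le\max\{0.64,\,H(x)\}.$$

*Proof.* It suffices to treat finitely many indices, all with $\lambda_j>0$, and with $\Gamma$ replaced by $\Gamma+\delta Z''$ for some $\delta>0$. The general case follows by weak convergence and right continuity. For $t\in[0,1]$, let $H_t$ be the distribution function of
$$\Gamma_t=\Gamma+\delta Z''+\sqrt t\Big(\sum_jc_jZ_j+\sigma Z'\Big)+t\sum_ja_j^2.$$
It is smooth, with a positive density. We use the identity
$$\mathbb Ee^{\mathrm iu(\lambda(Z_1^2-1)+cZ_1)}=\frac{e^{-\mathrm i\lambda u}}{\sqrt{1-2\mathrm i\lambda u}}\exp\Big(-\frac{c^2u^2}{2(1-2\mathrm i\lambda u)}\Big).\tag{3}$$
Put $\tau_j=2\lambda_j$ and $J_j(x)=\int_0^\infty H_t(x-\tau_jy)e^{-y}dy$. This convolution multiplies the characteristic function by $(1-2\mathrm i\lambda_ju)^{-1}$. Fourier inversion, justified by the term $\delta Z''$, gives
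$$\partial_tH_t=-\sum_ja_j^2H_t'+\frac{\sigma^2}2H_t''+\frac12\sum_jc_j^2J_j'',\tag{4}$$
where primes denote derivatives in $x$.

Ehrhard's inequality [15] states that $A\mapsto\Phi^{-1}(\mathbb P(G\in A))$ is concave under Minkowski combinations of convex sets, for a standard Gaussian vector $G$. We apply it to sublevel sets, as in [16]. Since $\Gamma_t$ is a convex function of a Gaussian vector, $\psi=\Phi^{-1}\circ H_t$ is concave. In particular, $H_t$ is log-concave.

Fix $x$ and put $h=H_t'(x)/H_t(x)$. Log-concavity gives $H_t(x-y)\le H_t(x)e^{-hy}$, so $J_j\le H_t/(1+\tau_jh)$ at $x$. From $J_j+\tau_jJ_j'=H_t$ we obtain
$$J_j''=\frac{\tau_jH_t'-H_t+J_j}{\tau_j^2}\le\frac{H_t'}{\tau_j+1/h}.$$
By Cauchy–Schwarz, $c_j^2\le(2a_j^2+hb_j^2)(\tau_j+1/h)$. Inserting both bounds into (4) cancels the $a_j$ and leaves
$$\partial_tH_t\le\frac{\sigma^2}2\Big(H_t''+\frac{(H_t')^2}{2H_t}\Big).$$
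With $z=\psi(x)$, concavity of $\psi$ gives
$$H_t''=\Phi'(z)\big(\psi''-z(\psi')^2\big)\le-\frac{z\,(H_t')^2}{\Phi'(z)}.$$
If $H_t(x)\ge0.64$, then $z\ge1/3$, and so $z/\Phi'(z)\ge5/6>1/(2H_t(x))$. Thus $\partial_tH_t(x)\le0$ whenever $H_t(x)\ge0.64$. This implies $H_1(x)\le\max\{0.64,H_0(x)\}$. ∎

### 3.3 The guarantee

**Theorem 3.5 (Finite-sample guarantee for the bootstrap ambiguity set).** *There is a universal constant $C$ with the following property. For every kernel as in Section 2.1, every $P_0$, all $N,L\ge1$ and all $\beta\in[2/3,1)$, with probability at least $\beta-CL^{-1/40}$,*
$$\mathcal P_{\varepsilon_\beta}\ \text{ contains a distribution }Q\text{ with }\operatorname{TV}(Q,P_0)\le L/N.$$
*For the radius computed from $B$ resamples, the same holds with the probability bound reduced by $1/B+e^{-2B(\beta-2/3)^2}$.*

*Proof.* If $L\ge N$, take $Q=\hat P_N$. Otherwise put $\ell=L/9$ and $K=\ell^{1/40}$. By enlarging $C$, we may assume that $K$ exceeds any given universal constant.

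**Step 1: construction of $Q$.** Apply Lemma 3.1 with $p=\ell/N$. Generate each observation by first choosing a mixture component, and let $O$ index those drawn from $P_{\rm out}$. Put $X_i=\phi(\xi_i)-\mu$. By Chebyshev's inequality, with probability at least $1-C/\ell$,
$$|O|\le3\ell,\qquad\#\{i\in O:\|X_i\|\ge R/8\}\ge\ell/2.$$
From now on we condition on $O$ and $(\xi_i)_{i\in O}$ with these properties. The other $n=N-|O|\ge6\ell$ observations are i.i.d. from $P_{\rm in}$, and we number them $1,\dots,n$. Define
$$Q=\frac nNP_{\rm in}+\frac1N\sum_{i\in O}\delta_{\xi_i},\qquad S=\sum_{i\le n}X_i.$$
Both $Q$ and $P_0$ dominate $(1-3\ell/N)P_{\rm in}$, so $\operatorname{TV}(Q,P_0)\le L/N$. Also $\operatorname{MMD}(Q,\hat P_N)=\|S\|/N$.

Let $\pi=\mathbb P^*(\|T\|<\|S\|)$. If $\pi<\beta$, then $Q\in\mathcal P_{\varepsilon_\beta}$. It therefore suffices to prove
$$\mathbb P(\pi<\beta)\ge\beta-C/K\qquad\text{for all }\beta\in[2/3,1).\tag{5}$$
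If $R=0$, then $\pi=0$. Otherwise we rescale the kernel so that $R=1$.

**Step 2: typical samples.** All sums in this step run over $1,\dots,n$. Let $V=n\mathbb E[X_1\otimes X_1]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if necessary. Put
$$s=\|V\|_2\le n,\qquad\rho^2=n\mathbb E\|X_1\|^4,\qquad\Omega=\max\{(s^2+\rho^2)^{1/2},\,K^{20}\}.$$
Define also
$$D=\sum_i\|X_i\|^2,\qquad U=\|S\|^2-D,\qquad\bar X=S/n,\qquad\hat V=\sum_iX_i\otimes X_i.$$
We claim that, with probability at least $1-C/K$,
$$\begin{gathered}|U|\le Ks,\qquad n\|\bar X\|^2\le K,\qquad\|\hat V-V\|_{\rm op}\le K\Omega^{1/2},\\ \big|\|\hat V\|_2^2-s^2-\rho^2\big|\le K\Omega^{3/2},\qquad\sum_i\|X_i-\bar X\|^4\le\rho^2+K\Omega^{3/2}.\end{gathered}\tag{6}$$

The first two bounds follow from $\mathbb EU^2\le2s^2$ and $\mathbb E[n\|\bar X\|^2]\le1$.

For the third, let $A_i=X_i\otimes X_i-V/n$. We have $0\preceq n\mathbb EA_1^2\preceq V$ and $n\mathbb E\operatorname{tr}A_1^4\le4n\mathbb E\|A_1\|_2^2\le4\rho^2$. Expanding the fourth power and using $\operatorname{tr}(A_1A_2A_1A_2)\le\operatorname{tr}(A_1^2A_2^2)$ gives
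$$\mathbb E\|\hat V-V\|_{\rm op}^4\le\mathbb E\operatorname{tr}\Big(\sum_iA_i\Big)^4\le4\rho^2+3s^2\le4\Omega^2.$$

For the fourth, write $\|\hat V\|_2^2=\sum_i\|X_i\|^4+\sum_{i\ne j}\langle X_i,X_j\rangle^2$. The first sum has mean $\rho^2$ and variance at most $\rho^2$. The second has mean $s^2-s^2/n$, which is within $s$ of $s^2$. By the variance formula for U-statistics, its variance is at most
$$4n\mathbb E\langle X_1,VX_1\rangle^2+2n^2\mathbb E\langle X_1,X_2\rangle^4\le4s^3+2s^2.$$
Markov's inequality now gives the third and fourth bounds.

For the fifth, Chebyshev's inequality lets us assume $\sum_i\|X_i\|^4\le\rho^2+K\rho\le2\Omega^2$. Since $\sum_i\|X_i\|^3\le(n\sum_i\|X_i\|^4)^{1/2}$, we get
$$\sum_i\|X_i-\bar X\|^4\le\sum_i\|X_i\|^4+C\|\bar X\|\sum_i\|X_i\|^3+Cn\|\bar X\|^4\le\rho^2+CK\Omega.$$
This proves the claim. In Steps 3–5 we fix a sample satisfying (6).

**Step 3: resampling the extreme observations.** Let $n'=N-\sum_{i\in O}W_i$. Since $\sum_{i\le N}(W_i-1)=0$,
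$$T=a+\sum_{j\le n'}Y_j,\qquad a=\sum_{i\in O}(W_i-1)(X_i-\bar X).$$
Given $(W_i)_{i\in O}$, the $Y_j$ are independent uniform draws from the list $(X_i-\bar X)_{i\le n}$.

We have $\|\bar X\|\le1/16$, so Lemma 3.2 applies with $h=\ell/2$ and $t=K^{19}$. Also, $n'$ has mean $n$ and variance at most $3\ell$. Hence, with $\mathbb P^*$-probability at least $1-C/K$,
$$\|a\|^2\ge K^{38},\qquad|n'-n|\le K^{21}.\tag{7}$$
Fix counts $(W_i)_{i\in O}$ satisfying (7), and let $\pi'$ be the conditional probability that $\|T\|<\|S\|$.

Put $y_j=\|Y_j\|^2-\mathbb E\|Y_j\|^2$ and $v=\operatorname{Var}\sum_jy_j$. Define $F$ and $\Lambda$ as in Lemma 3.3(b), with $n'$ summands. Then
$$\|T\|^2=\operatorname{tr}\Lambda+\|a\|^2+F,\qquad\Lambda=\frac{n'}n\big(\hat V-n\bar X\otimes\bar X\big),\qquad v\le\frac{n'}n\sum_{i\le n}\|X_i-\bar X\|^4.$$
As $D\le n$, we have $\operatorname{tr}\Lambda\ge D-2K^{21}$. With $U$ held fixed, it follows that
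$$\pi'\le\mathbb P\big(F-2K^{21}+\|a\|^2\le U\big).\tag{8}$$
Let $\theta=K\Omega^{-1/2}+K^{-19}\le2K^{-9}$. Since $|n'/n-1|\le K^{-19}$, (6) gives $\|\Lambda-\hat V\|_2\le C\theta\Omega$, and then
$$\|\Lambda-V\|_{\rm op}\le C\theta\Omega,\qquad\big|\|\Lambda\|_2^2-s^2-\rho^2\big|\le C\theta\Omega^2,\qquad v\le\rho^2+C\theta\Omega^2.\tag{9}$$

**Step 4: the case $\|a\|^2\ge K^2\Omega$.** Here $U+2K^{21}\le3K\Omega\le\|a\|^2/2$. Moreover,
$$\operatorname{Var}F\le2\|\Lambda\|_2^2+8\langle a,\Lambda a\rangle+2v\le C(\Omega^2+\Omega\|a\|^2).$$
Chebyshev's inequality in (8) gives $\pi'\le C/K^2$.

**Step 5: the case $\|a\|^2<K^2\Omega$.** By (7), $\Omega>K^{36}$. Thus $\Omega^2=s^2+\rho^2$ and $\theta\le2K^{-17}$. Lemma 3.3(b), with $\omega=2\Omega$ and $\kappa=K$, gives
$$F/\Omega\approx_{CK^{-15}}\Psi_0/\Omega.$$

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\Lambda$, padded with zeros, and put $\hat\lambda_0=\lambda_0=0$. Expand $G$ in eigenvectors of $\Lambda$, and let $Z_0$ carry the part of $\zeta$ independent of $G$. Then
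$$\Psi_0=\sum_j\hat\lambda_j(Z_j^2-1)+\sum_j\big(2a_j\hat\lambda_j^{1/2}+b_j\big)Z_j,\qquad\sum_ja_j^2\le\|a\|^2,\quad\sum_jb_j^2=v.$$
Put $c_j=2a_j\lambda_j^{1/2}+b_j$, $\sigma^2=2\max\{\rho^2,v\}$ and $\Gamma=\sum_j\lambda_j(Z_j^2-1)$. Define
$$\Psi_1=\sum_j\hat\lambda_j(Z_j^2-1)+\sum_jc_jZ_j,\qquad\Psi=\Gamma+\sum_jc_jZ_j+\sigma Z'.$$
By Weyl's inequality and (9), $\sup_j|\hat\lambda_j-\lambda_j|\le C\theta\Omega$. Therefore
$$\mathbb E|\Psi_0-\Psi_1|^2\le C\|a\|^2\theta\Omega\le CK^{-15}\Omega^2.$$

To compare $\Psi_1$ with $\Psi$, write the logarithm of (3) as
$$-\lambda^2u^2+r(\lambda u)-\frac{c^2u^2}{2(1-2\mathrm i\lambda u)},\qquad r(w)=w^2-\mathrm iw-\tfrac12\log(1-2\mathrm iw).$$
Here $|r'(w)|\le4w^2$ for real $w$, and $\sum_jc_j^2\le8s\|a\|^2+2v\le CK^2\Omega^2$. So the logarithms of the two characteristic functions differ by at most
$$u^2\Big|\|\Lambda\|_2^2-s^2-\frac{\sigma^2}2\Big|+C\theta\Omega|u|^3\sum_j(\hat\lambda_j^2+\lambda_j^2+c_j^2)\le C\theta\big(\Omega^2u^2+K^2\Omega^3|u|^3\big).$$
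Both logarithms have nonpositive real part, so the characteristic functions obey the same bound.

Combining these estimates with $K^{21}/\Omega\le K^{-15}$ gives
$$(F-2K^{21})/\Omega\approx_{CK^{-7}}\Psi/\Omega.$$
Since $\operatorname{Var}\Psi\ge2\Omega^2$, Lemma 3.3(a) and (8) yield
$$\pi'\le\mathbb P\Big(\Psi+\sum_ja_j^2\le U\Big)+C/K.\tag{10}$$

**Step 6: proof of (5).** We distinguish two cases according to the nonrandom number $s$.

Suppose $s<K^{34}$. In the situation of Step 5 we then have $s<\Omega/K^2$. Hence $|U|\le\Omega/K$, $\mathbb E|\Gamma|\le\Omega/K$ and $\sigma\ge\Omega$. Integrate over $Z'$, and use that $\Phi$ is $1$-Lipschitz and $\sum_jc_jZ_j$ is symmetric:
$$\mathbb P(\Psi\le U)=\mathbb E\,\Phi\Big(\frac{U-\Gamma-\sum_jc_jZ_j}\sigma\Big)\le\frac12+\frac2K.$$
Now average Step 4 and (10) over the counts $(W_i)_{i\in O}$. This gives $\pi\le1/2+C/K<2/3$ for every sample satisfying (6), which proves (5).

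Suppose $s\ge K^{34}$, and let $H$ be the distribution function of $\Gamma$. It is continuous and does not depend on $X_1,\dots,X_n$. Since $\sigma^2\ge2\sum_jb_j^2$, Lemma 3.4 applies to (10). Averaging over the counts gives, for every sample satisfying (6),
$$\pi\le\max\{0.64,\,H(U)\}+C_1/K$$
with a universal $C_1$. Apply Lemma 3.3 to the original sample, with $Y_j=X_j$, $y_j=0$, $a=0$, $\kappa=1$ and $\omega=s$. It gives
$$\sup_x|\mathbb P(U\le x)-H(x)|\le Cs^{-1/14}\le C/K.$$
Choose $x$ with $H(x)=\beta-2C_1/K$. With probability at least $\beta-C/K$, both (6) and $U\le x$ hold, and then $\pi<\beta$. This proves (5).

**Step 7: finitely many resamples.** Let $j=\lceil B\beta\rceil$. The computed ball contains $Q$ if fewer than $j$ of the resampled norms lie below $\|S\|$. This event has probability $\mathbb P(\pi<\Theta)$, where $\Theta$ is the $j$-th smallest of $B$ independent uniform variables, independent of the sample. By (5), this probability is at least
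$$\mathbb E\Theta-\mathbb P(\Theta<2/3)-C/K.$$
Finally, $\mathbb E\Theta=j/(B+1)\ge\beta-1/B$, and Hoeffding's inequality gives $\mathbb P(\Theta<2/3)\le e^{-2B(\beta-2/3)^2}$. ∎

**Corollary 3.6.** *Let $\varepsilon=\varepsilon_\beta$ with $\beta\in[2/3,1)$, and let $L\ge1$. With probability at least $\beta-CL^{-1/40}$, simultaneously for all $f$, all $\alpha$ and all $x\in\mathcal Z$,*
$$P_0[f(x,\xi)\le0]\ge1-\alpha-\frac LN.$$
*On the same event, if $x\in\mathcal Z_{\rm CVaR}$ and $|f(x,\cdot)|\le M/2$, then*
$$\operatorname{CVaR}^{P_0}_{1-\alpha}[f(x,\xi)]\le\frac{ML}{\alpha N}.$$

*Proof.* Take $Q$ from Theorem 3.5. The first claim follows from $Q[f(x,\xi)>0]\le\alpha$. For the second, integrating (1) against $Q$ shows that the CVaR under $Q$ is nonpositive. The infimum defining CVaR can be restricted to $|t|\le M/2$, where $0\le[f+t]_+\le M$. So the two CVaRs differ by at most $M\operatorname{TV}(Q,P_0)/\alpha$. ∎

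**Remark.** Fix any target confidence below $\beta$. Solving the DRCCP at risk level $\alpha-L/N$ then satisfies the original chance constraint with that confidence. Here $L$ depends only on the gap between the target and $\beta$.

**Remark.** The corollary requires (1) for all $\xi\in\Xi$. If (1) is imposed only at the sample points, no guarantee for arbitrary $f$ is possible at any radius. Indeed, take $x\in\Xi^N$ and $f(x,\xi)=\mathbf 1\{\xi\notin\{x_1,\dots,x_N\}\}$. The decision $x=(\xi_1,\dots,\xi_N)$ is feasible with $g=0$ and $g_0=t=0$, and its risk is one when $P_0$ has no atoms. In particular, the guarantee for this relaxation in [1, Proposition 3.1] needs a restriction on the family of constraints.

## 4 Examples

We now show the limits of the guarantee. For an ambiguity set $\mathcal P$, let
$$\Delta=\sup_A\Big(P_0(A)-\sup_{P\in\mathcal P}P(A)\Big).$$
This is the largest amount by which a true risk exceeds its certified value. Theorem 3.5 bounds it by $L/N$.

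In all examples, $\Xi$ consists of the $d$ vertices of a regular simplex with unit edges, and $k$ is a Gaussian kernel. The MMD is then a constant multiple of the Euclidean distance between probability vectors, and we normalize the constant to one. The $1$-Wasserstein distance equals total variation.

### 4.1 Sharpness of the guarantee

**Proposition 4.1.** *Let $\mathcal P=\mathcal P_{\varepsilon_\beta}$ with $\beta\in(0,1)$.*

*(a) For every $N$ and $c\in(0,1)$, some $P_0$ has $\mathbb P(\Delta=c/N)\ge1-c$.*

*(b) For some fixed $P_0$, $\mathbb P(\Delta\le L_N/N)\to\beta$ whenever $0\le L_N=o(\sqrt N)$.*

*(c) If $\beta<1/2$, there are $c>0$ and a sequence of distributions with $\mathbb P(\Delta\ge c/\sqrt N)\to1$.*

*Proof.* (a) Take $d=2$ and give one vertex mass $c/N$. With probability at least $1-c$ it is not observed. Then the radius is zero and $\Delta=c/N$.

(b) Take $d=2$ and $P_0$ uniform. The ball is an interval of half-width $r$ around the observed frequency $\hat p$, and $\Delta=(|\hat p-1/2|-r)_+$. The Berry–Esseen theorem, applied to the resample, gives $2\sqrt N\,r\to\Phi^{-1}((1+\beta)/2)$ in probability. The claim follows from the central limit theorem for $\hat p$.

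(c) Take $d=N^3$ and $P_0$ uniform. With probability tending to one, the observations are distinct. In that case $T$ is a sum of $N$ i.i.d. centered vectors of constant norm, and its covariance is a projection of rank $N-1$. By Lemma 3.3, the Kolmogorov distance between $\|T\|^2$ and $\chi^2_{N-1}$ tends to zero. Hence
$$N^2\varepsilon_\beta^2=N-(z+o(1))\sqrt{2N},\qquad z=\Phi^{-1}(1-\beta)>0.$$
Let $A$ be the set of unobserved vertices, so that $P_0(A)=1-N^{-2}$. By Cauchy–Schwarz, every $P\in\mathcal P$ satisfies
$$P(A)=\sum_{i\le N}\Big(\frac1N-P\{\xi_i\}\Big)\le\sqrt N\,\varepsilon_\beta=1-\frac{z+o(1)}{\sqrt{2N}}.\qquad∎$$

The event used in (c) has probability near one, so (c) concerns the guarantee taken uniformly over risk levels. The example also shows that Theorem 3.5 covers cases where the bootstrap is inconsistent. For distinct observations, $N^2\operatorname{MMD}^2(P_0,\hat P_N)$ is constant, while its bootstrap version fluctuates on the scale $\sqrt N$.

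### 4.2 Bootstrap Wasserstein ambiguity sets

**Proposition 4.2.** *Fix $\beta\in(0,1)$, $\alpha\in(0,1/e)$ and $0<w<e\alpha$. Construct the bootstrap ball with the $1$-Wasserstein distance in place of the MMD. There is a sequence of distributions such that, with probability tending to one, some event is certified at risk level $\alpha$ and has true probability $w-o(1)$.*

*Proof.* Take $d=N^3+1$. Put mass $1-w$ on one vertex $v_0$ and spread the rest uniformly. With probability tending to one, the $(w+o(1))N$ observations different from $v_0$ are distinct. The distance from a resample to $\hat P_N$ is then
$$\frac1N\#\{i:\xi_i\ne v_0,\ W_i=0\}+O_{\mathbb P^*}(N^{-1/2}).$$
The events $\{W_i=0\}$ are negatively correlated and have probability $(1-1/N)^N$. So this distance, and with it the radius, tends to $w/e<\alpha$. Under any distribution in the ball, the unobserved vertices have mass at most the radius. Their true mass tends to $w$. ∎

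## 5 Further Related Work

Finite-sample analyses of MMD distributionally robust optimization [3, 4] use bounded kernels and concentration radii. The closest results on the bootstrap are nonasymptotic approximations over Euclidean and Hilbert balls, due to Zhilova [17], Fang and Koike [6], and Chakraborty and Das [7]. They control the coverage of the true mean from both sides, with errors that depend on moments and on the dimension or covariance spectrum. Theorem 3.5 is one-sided, but its error does not depend on the problem. Its conclusion also holds in total variation, which is what arbitrary constraints require.

Resampling thresholds derived from concentration inequalities, under assumptions such as boundedness or symmetry, appear in [19, 20]. El Karoui and Purdom [18] found conservative behavior of the pairs bootstrap in high-dimensional regression.

Several ingredients of our proof have earlier sources. It is classical that removing a few extreme terms can restore asymptotic normality without moment assumptions [21]. Here the resampled statistic is not trimmed, so the effect of those terms must be analyzed as well. The case $b_j=\sigma=0$ of Lemma 3.4 follows from Anderson's inequality [22]. The correspondence between total variation and a shift in risk level is known from [23].

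## 6 Conclusion

The bootstrap MMD ball need not contain the true distribution. At nearly its nominal confidence, however, it certifies every chance constraint up to $O(1/N)$, whatever the kernel and the distribution.

We have not optimized $C$ or the exponent $1/40$. The theorem identifies the optimal order and its uniformity, but it does not give a usable numerical back-off at moderate $N$. It remains open whether confidence exactly $\beta$ is attainable with a slack $C_\beta/N$, where between $1/2$ and $2/3$ the critical level lies, and whether the bandwidth may be chosen from the same sample.

## References

[1] Y. Nemmour, H. Kremer, B. Schölkopf, J.-J. Zhu. Maximum mean discrepancy distributionally robust nonlinear chance-constrained optimization with finite-sample guarantee. arXiv:2204.11564, 2022.

[2] J.-J. Zhu, W. Jitkrittum, M. Diehl, B. Schölkopf. Kernel distributionally robust optimization. *AISTATS*, 2021.

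[3] Y. Zeng, H. Lam. Generalization bounds with minimal dependency on hypothesis class via distributionally robust optimization. *NeurIPS*, 2022.

[4] C. Dellaporta, A. Barp, F.-X. Briol. MMD-DRO bridges distributional and contamination robustness. arXiv:2612.06064, 2026.

[5] M. Arcones, E. Giné. On the bootstrap of U and V statistics. *Ann. Statist.*, 1992.

[6] X. Fang, Y. Koike. Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.*, 2024.

[7] N. Chakraborty, S. Das. Berry–Esseen bounds and bootstrap approximations for the Hilbert-space norm of U-statistics. arXiv:2608.25463, 2026.

[8] R. Bahadur, L. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.

[9] K. Athreya. Bootstrap of the mean in the infinite variance case. *Ann. Statist.*, 1987.

[10] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.

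[11] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[12] V. Petrov. *Sums of Independent Random Variables*. Springer, 1975.

[13] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.*, 2010.

[14] M. Xu, D. Zhang, W. B. Wu. Pearson's chi-squared statistics: approximation theory and beyond. *Biometrika*, 2019.

[15] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.

[16] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.

[17] M. Zhilova. Nonclassical Berry–Esseen inequalities and accuracy of the bootstrap. *Ann. Statist.*, 2020.

[18] N. El Karoui, E. Purdom. Can we trust the bootstrap in high-dimensions? The case of linear models. *JMLR*, 2018.

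[19] S. Arlot, G. Blanchard, E. Roquain. Some nonasymptotic results on resampling in high dimension, I: confidence regions. *Ann. Statist.*, 2010.

[20] G. Maillard, A. Saumard. Concentration of the bootstrap empirical process, with applications to statistical inference. arXiv:2603.29415, 2026.

[21] M. Hahn, J. Kuelbs. Universal asymptotic normality for conditionally trimmed sums. *Statist. Probab. Lett.*, 1988.

[22] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[23] R. Jiang, Y. Guan. Data-driven chance constrained stochastic program. *Math. Program.*, 2016.
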